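\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\OPT}{\mathsf{OPT}}

\begin{document}

\begin{frontmatter}

\title{Coarsening a City against Multi-Drone Attacks:\\
Two Counterexamples and a Short Proof of a Corrected Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mutzari et al.\ defend a city against $A$ drones of payload $P$ by dividing it into neighborhoods. Their main theorem states that if the division is a $\delta$-coarsening, then some $2\delta AP$-approximate Strong Stackelberg Equilibrium (SSE) keeps each player's drones in separate neighborhoods. We show that this statement is false for general-sum games, and give a short proof of a corrected one. We assume that the neighborhoods contain every node of reward above $\delta$ and that the defender remembers its observations. For zero-sum games we then obtain the original conclusion with the original constant. If rewards and absolute penalties differ by at most $\mu$ at each node, we obtain error $2AP\max\{\delta,\mu\}$ for both players, with the defender's error measured against the exact SSE. The bound for the attacker is optimal up to a constant factor. The proof uses no outside result other than the minimax theorem.
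\end{abstract}

\end{frontmatter}

\section{Introduction}

A city threatened by several drones at once can respond with drones of its own. Mutzari, Deb, Molinaro, Pugliese, Subrahmanian and Kraus~\cite{source} model this conflict as a sequential Stackelberg security game (SSG) on a graph. Since the game is too large to solve directly, their S2D2 algorithm divides the graph into neighborhoods, solves a one-against-one game in each, and then allocates the drones in a meta-game.

The guarantee for S2D2 rests on Theorem~1 of~\cite{source}. It states that if the neighborhoods form a \emph{$\delta$-coarsening}, then the players lose at most $2\delta AP$ by confining each drone to a neighborhood of its own. Here $A$ is the number of attack drones and $P$ is their payload. Theorem~2 of~\cite{source} adds the error of the single-drone solver to this bound.

Our aim is a simpler proof of this guarantee. \emph{We cannot prove it at its stated strength, because it is false.} We therefore give counterexamples, and then a short proof of a corrected statement. The correction adds one parameter, the distance $\mu$ of the game from being zero-sum.

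\subsection{Related Work}

The closest work is~\cite{source}, and we know of no other proof or correction of its theorem. The argument there modifies an arbitrary strategy of each player in two stages, and then perturbs the coverage so as to preserve the attacker's best response. We take from~\cite{source} the model, the definitions, the distance argument in Lemma~\ref{lem:local}, and the counting step in Theorem~\ref{thm:alg}. Earlier treatments of sequential attacks include~\cite{nguyen} and, for zero-sum games,~\cite{tomasek}.

For one-shot games with several attacker resources, \cite{korzhyk} describes equilibria by one threshold per player, and \cite{emadi} analyzes the zero-sum case in detail. Our conditions~(\ref{eq:att}) and~(\ref{eq:def}) are of this kind. Games in which an allocation is followed by a sub-game on each battlefield are studied in~\cite{afiouni}. Our restricted game has this form, and as in that work its payoff depends only on marginal distributions.

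Finally, it is known that a general-sum defender may withhold protection in order to lure the attacker to a harmless target; see, e.g.,~\cite{huang}. Our second counterexample is an instance in which a reliable lure takes two drones.

\subsection{Contributions}

\begin{enumerate}
\item We give two counterexamples to Theorems~1 and~2 of~\cite{source}, one for each player. Each rules out every error bound that depends only on $\delta$, $A$ and $P$ in the stated form $O(\delta AP)$.
\item We prove a corrected theorem, assuming that the neighborhoods contain all nodes of reward above $\delta$ and that the defender remembers its observations (Theorem~\ref{thm:main}).
\begin{itemize}
\item For zero-sum games, the conclusion of~\cite[Theorem~1]{source} holds unchanged.
\item For general-sum games, the error is $2AP\max\{\delta,\mu\}$, with the defender compared against the exact equilibrium. For the attacker this is optimal up to a constant factor.
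\end{itemize}
\item We derive the corresponding guarantee for a version of S2D2 that neglects small rewards and solves its meta-game exactly (Theorem~\ref{thm:alg}). This also uses two properties that the coarsening step of S2D2 is designed to test.
\end{enumerate}

\subsection{Organization}

Section~\ref{sec:birdseye} outlines the proof. Section~\ref{sec:model} gives the model and the original claim, and Section~\ref{sec:counter} refutes that claim. Section~\ref{sec:theory}, which can be read without Section~\ref{sec:counter}, proves the corrected theorems. Section~\ref{sec:discussion} discusses the assumptions, and Section~\ref{sec:conclusions} concludes.

\section{Birdseye View of the Proof}\label{sec:birdseye}

Instead of repairing arbitrary strategies, we choose one pair of strategies and check that neither player gains much by leaving it.

\begin{itemize}
\item \textbf{One saddle point.} We solve the zero-sum game in which both players must spread their drones and small rewards are ignored.
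\item \textbf{A high threshold.} As there are many neighborhoods, some neighborhood is rarely defended and yet not always attacked. Hence every attack drone earns a large reward.
\item \textbf{A second drone is not worth its cost.} A second defense drone in a neighborhood saves no more than the first. A second attack drone adds too little to make up for what it would earn elsewhere.
\end{itemize}

\section{Sequential SSGs}\label{sec:model}

The game of~\cite{source} is played for $B$ steps on an undirected graph $G=(V,E)$. Destroying a node $v$ gives the attacker a reward $R^a(v)\ge0$ and the defender a penalty $P^d(v)\le0$. Each node counts only once. The attacker has $A\ge1$ drones and the defender has $D\ge1$. We put
\[
\mu=\max_{v\in V}\,\lvert R^a(v)+P^d(v)\rvert ,
\]
so that $\mu=0$ means that the game is zero-sum.

\subsection{Defender and Attacker Strategies}

A drone starts at any node, and between consecutive steps it either crosses an edge or hovers. A \emph{route} is such a sequence of $B$ positions, together with at most $P$ steps at which the drone strikes its current node. An \emph{attack} fixes a route for each attack drone in advance. An attack drone that shares a node with a defense drone is eliminated before it can strike at that step.

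The defender sees the destroyed nodes, and sees each attack drone from its first strike onward. A pure \emph{defense} chooses the defender's positions at each step as a function of all its observations at earlier steps. (See Section~\ref{sec:discussion} on this use of memory.)

\subsection{Mixed Strategies}

For a mixed defense $\xx$ and an attack $s$, let $u^a(\xx,s)$ and $u^d(\xx,s)$ be the expected total reward and penalty. At most $AP$ nodes are destroyed, so
\begin{equation}\label{eq:mu}
\lvert u^a(\xx,s)+u^d(\xx,s)\rvert\le\mu AP .
\end{equation}
The attack $s$ is an \emph{$\eta$-best response} to $\xx$ if $u^a(\xx,s)\ge\max_{s'}u^a(\xx,s')-\eta$. Let $\OPT_\eta$ be the maximum of $u^d(\xx,s)$ over all such pairs. The pairs attaining $\OPT_0$ are the Strong Stackelberg Equilibria (SSEs).

\begin{Definition}[Approximate SSE]
Let $s$ be an $\epsilon$-best response to $\xx$. The profile $(\xx,s)$ is an \emph{$\epsilon$-SSE} if $u^d(\xx,s)\ge\OPT_\epsilon-\epsilon$. It is a \emph{weak $\epsilon$-SSE} if $u^d(\xx,s)\ge\OPT_0-\epsilon$.
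\end{Definition}

The first notion is Definition~2 of~\cite{source}, and it implies the second. The second is the inequality with which the proof of~\cite[Theorem~1]{source} ends.

\subsection{Coarsening the Graph}

A \emph{coarsening} is a family $\hat V=\{\hat v_1,\dots,\hat v_k\}$ of disjoint node sets, called \emph{neighborhoods}. A strategy \emph{respects} $\hat V$ if it always starts its drones in distinct neighborhoods and keeps them there. The coarsening is \emph{$\epsilon$-tight} if some $\epsilon$-SSE consists of strategies that respect it.

Fix $\delta>0$. A node is \emph{valuable} if its reward exceeds $\delta$, and \emph{cheap} otherwise. Write $u^{i,a}_{A',D'}$ and $u^{i,d}_{A',D'}$ for the SSE utilities in the subgraph induced by $\hat v_i$, with $A'$ attack drones and $D'$ defense drones.

\begin{Definition}[$\delta$-Coarsening~\cite{source}]
$\hat V$ is a \emph{$\delta$-coarsening} if, for all $i$ and $j$:
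\begin{enumerate}
\item Each valuable node of $\hat v_i$ is at distance more than $B$ from all nodes outside $\hat v_i$.
\item (a) $k>4\max\{A,D\}$, and (b) $\frac43u^{i,a}_{1,0}>u^{j,a}_{1,0}-\delta P$.
\item $u^{i,a}_{A,0}<u^{i,a}_{1,0}+\delta AP$.
\item $u^{i,a}_{1,1}<\frac{3}{64k}u^{i,a}_{1,0}$ and $\lvert u^{i,d}_{1,1}\rvert+\delta P<\frac{3}{8k}\lvert u^{i,d}_{1,0}\rvert$.
\end{enumerate}
\end{Definition}

Theorem~1 of~\cite{source} claims that every $\delta$-coarsening is $2\delta AP$-tight. Theorem~2 claims that S2D2 then outputs a $(2\delta AP+2\epsilon')$-SSE, where $\epsilon'$ bounds the error of its single-drone oracle.

We name two further properties. A coarsening is \emph{covering} if every valuable node lies in a neighborhood. It is \emph{strict} if
\begin{itemize}
\item in each neighborhood, one route can destroy all the valuable nodes, and
\item the sums of the $P$ largest rewards in any two neighborhoods are within a factor $4/3$ of each other.
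\end{itemize}
Algorithm~2 of~\cite{source} is designed to test both parts of strictness.

\section{Counterexamples}\label{sec:counter}

In both examples $\delta=1$, and the neighborhoods are the connected components of $G$. The coarsening is therefore covering and satisfies Condition~1. The center of every star has reward $0$ and penalty $-1$.

\subsection{The Attacker May Need Two Drones in a Neighborhood}

\begin{Example}\label{ex:att}
For an integer $h\ge7$, let $A=8h$, $D=1$, $k=33h$, $P=22k$ and $B=2P$. The graph consists of $k$ stars. Of these, $4h$ are \emph{rich} and have $2P$ leaves of reward $4h$. The others have $P$ leaves of reward $3h$. Every leaf has penalty $-4k$.
\end{Example}

\begin{Proposition}\label{prop:att}
The stars form a $\delta$-coarsening. Against any mixed defense, every attack that respects it falls short of a best response by at least $(h-2)AP/2$. This exceeds both $2\delta AP$ and $AP\max\{\delta,\mu\}/400$.
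\end{Proposition}

\begin{proof}
An unopposed drone destroys $P$ leaves, so $u^{i,a}_{1,0}$ is $4hP$ or $3hP$, and $\lvert u^{i,d}_{1,0}\rvert=4kP$. Condition~2 follows. Further drones add at most $4hP<\delta AP$, which gives Condition~3.

A defense drone at the center of a star limits an attack drone to one leaf. Hence at most one leaf is destroyed, in expectation, at an SSE of the one-against-one game. So $u^{i,a}_{1,1}\le u^{i,a}_{1,0}/P$ and $\lvert u^{i,d}_{1,1}\rvert\le4k$. Condition~4 follows from $P>64k/3$ and $4k+P<3P/2$.

An attack that respects the coarsening earns at most $4h\cdot4hP+4h\cdot3hP=28h^2P$. Sending two drones to each rich star earns at least $(4h-1)\cdot8hP$, since only one star is defended. The difference is $(4h^2-8h)P=(h-2)AP/2$. The last assertion follows from $h\ge7$ and $\mu=129h$.
\end{proof}

The proof of~\cite[Lemma~4]{source} applies Condition~3 to $A'$ drones with error $\delta A'P$, whereas the condition provides only $\delta AP$. Strengthening Condition~3 would close that gap. The next example shows that this would not save the theorem.

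\subsection{The Defender May Need Two Drones in a Neighborhood}

\begin{Example}\label{ex:def}
Let $A=1$, $D=2$, $n=1000$, $P=n+2$ and $B=2P$. For an integer $c\ge2^{11}$, let $r=2^nc$. The graph has eight isolated nodes of reward $999r$ and penalty $-r$, and one star. The star has $n$ \emph{light} leaves of reward $r$ and penalty $-1$, and two \emph{heavy} leaves of reward $4r$ and penalty $-r$.
\end{Example}

\begin{Proposition}\label{prop:def}
The nine components form a strict $\delta$-coarsening, and $\OPT_0\ge-1000$. However, if $\xx$ respects the coarsening and $s$ is a $c$-best response to $\xx$, then $u^d(\xx,s)<-93c$.
\end{Proposition}

\begin{proof}
Suppose that the star never holds more than one defense drone. Consider a route in the star with expected reward $U$ and expected penalty $-L$, whose reward is within $\eta$ of the best in the star. We first show that
\begin{equation}\label{eq:star}
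U\le2^n(8L+\eta).
\end{equation}

List the distinct leaves that the route strikes, in order. Let $p_j$ be the probability that the $j$th is destroyed, and let $U_j$ be the expected reward from the $j$th onward. Both are $0$ past the end of the list. Let $h\le n$ be the length of the initial run of light leaves.

For $j\le h$, the drone could follow its route until the visit in which it strikes the $j$th leaf, and visit and strike a heavy leaf instead. The defense drone moves simultaneously and occupies at most one heavy leaf. So one of the two choices succeeds with probability at least $p_j/2$, which gives $2rp_j\le U_j+\eta$. Hence
\[
U_{j+1}+\eta=U_j+\eta-rp_j\ge\tfrac12(U_j+\eta),
\]
and so $U\le2^h(U_{h+1}+\eta)$. The remaining leaves are worth $(n-h+8)r$ in total, and $rp_{h+1}\le L$. Thus $U_{h+1}\le(n-h+8)L\le8\cdot2^{n-h}L$, which proves~(\ref{eq:star}).

\emph{The coarsening.} One route can destroy all the leaves, for a reward of $1008r$ and a penalty of $-(n+2r)$. Strictness and Conditions~2 and~3 follow. Condition~4 holds at the isolated nodes, where both one-against-one utilities are $0$ and $P<r/24$.

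For Condition~4 in the star, let the defense drone wait at a uniformly random heavy leaf. It independently draws an integer $K\ge1$ with $\Pr[K>j]=2^{-j}$. Once a heavy leaf or $K$ light leaves are destroyed, it moves to the center and stays there, which prevents all further damage. A route whose initial run has $h$ light leaves earns at most
\[
(2-2^{1-h})r+2^{-h-1}\cdot4r=2r .
\]
Striking all $n$ light leaves and then a heavy one attains this bound, and costs the defender less than $2+c/2$. So an SSE has $L<2+c/2$, and~(\ref{eq:star}) with $\eta=0$ gives $U<2^n(16+4c)<5r$. Condition~4 holds because $5r<1008r/192$ and $2+c/2+P<(n+2r)/24$.

\emph{The gap.} If the two defense drones hover at the heavy leaves, then destroying the light leaves is a best response. Hence $\OPT_0\ge-1000$.

Now let $\xx$ respect the coarsening. Some isolated node is defended with probability at most $1/4$, so a $c$-best response earns at least $\frac34\cdot999r-c>748r$. If it strikes an isolated node, it succeeds with probability above $1/2$, and the defender loses more than $r/2>93c$. Otherwise it lies in the star, and~(\ref{eq:star}) gives $748c<8L+c$, so $L>93c$.
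\end{proof}

Here $2\delta AP=2004<c$, so no defense that respects the coarsening is part of even a weak $2\delta AP$-SSE. This refutes~\cite[Theorem~1]{source}. Since S2D2 outputs such a defense, it also refutes~\cite[Theorem~2]{source} with an exact oracle. As $c$ is arbitrary, no function of $\delta$, $A$ and $P$ bounds the error.

The proof in~\cite{source} trades a second defense drone for extra coverage, and evaluates the trade using single-drone utilities. These do not reflect that the second drone can change which targets the attacker selects.

\section{Theoretical Analysis: SSE Approximation}\label{sec:theory}

Throughout this section, $\hat V$ is a covering $\delta$-coarsening, and
\[
\kappa=P\max\{\delta,\mu\},\qquad \epsilon=2A\kappa,\qquad a=\max_i u^{i,a}_{1,0}.
\]
We say that a route \emph{belongs} to $\hat v_i$ if it visits a valuable node of $\hat v_i$.

\begin{Lemma}\label{lem:local}
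Suppose that a route is at a valuable node of $\hat v_i$ at step $t$. Then the whole route lies in $\hat v_i$. Any defense drone that meets it at a step $t'\le t$ is in $\hat v_i$ at all steps up to $t'$.
\end{Lemma}

\begin{proof}
Each position in question is joined to the valuable node by a walk of fewer than $B$ edges. Apply Condition~1.
\end{proof}

\subsection{The Restricted Game}\label{sec:restricted}

A \emph{lean route} of $\hat v_i$ is a route inside $\hat v_i$ that strikes no cheap node. A \emph{guard} of $\hat v_i$ is a pure defense for the one-against-one game in $\hat v_i$. In the full game we deploy a guard as follows. It acts as if it had seen nothing until a valuable node of $\hat v_i$ is destroyed. It then takes a drone seen at that node as its opponent, and ignores all other drones and all strikes on cheap nodes. If what it sees is impossible in the one-against-one game, it hovers.

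Let $\Gamma$ be the following finite zero-sum game. The defender picks $D$ distinct neighborhoods and a guard for each. The attacker picks $A$ distinct neighborhoods and a lean route for each. The payoff is $u^a$. Every strategy of $\Gamma$ respects $\hat V$.

Let $w_i$ be the largest reward of an unopposed lean route of $\hat v_i$, and let $w=\min_iw_i$. Cancelling the cheap strikes of a route loses at most $\delta P$, so Condition~2(b) gives
\begin{equation}\label{eq:w}
w>\tfrac34a-\tfrac74\delta P .
\end{equation}

For a mixed defense $\xx$ of $\Gamma$, let $\lambda_i$ be the probability that $\hat v_i$ is guarded. Let $g_i$ be the largest expected reward of a lean route of $\hat v_i$ against $\xx$, so that $g_i\ge(1-\lambda_i)w$. Let $\theta(\xx)$ be the $A$th largest of the $g_i$, and let $W(\xx)$ be the sum of the $A$ largest. A best response to $\xx$ in $\Gamma$ earns $W(\xx)$. The next lemma bounds all other attacks.

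\begin{Lemma}\label{lem:upper}
Suppose that, for $2\le n\le A$, any $n$ routes belonging to one neighborhood strike nodes of total reward at most $n(\theta(\xx)+2\kappa)$. Then $u^a(\xx,s)\le W(\xx)+\epsilon$ for every attack $s$ in the full game.
\end{Lemma}

\begin{proof}
By Lemma~\ref{lem:local}, each route of $s$ belongs to at most one neighborhood. Suppose that a route is the only one belonging to $\hat v_i$. Until its last strike, the guard treats it as the lean route obtained by cancelling its cheap strikes. It therefore earns at most $g_i+\delta P$. Let $j$ be the number of such routes.

A route belonging to no neighborhood earns at most $\delta P$, as $\hat V$ is covering. The remaining routes earn at most $\theta(\xx)+2\kappa$ on average. The total is thus at most a sum of $j$ of the $g_i$, with distinct indices, plus $(A-j)\theta(\xx)+2A\kappa$. This is at most $W(\xx)+\epsilon$.
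\end{proof}

\subsection{The Saddle Point}\label{sec:saddle}

In this subsection we assume that $a>2\kappa$; the other case will be trivial. A neighborhood attaining $a$ has $\lvert u^{i,d}_{1,0}\rvert\le a+\mu P$, so Condition~4 gives
\begin{equation}\label{eq:small}
\delta P<\frac{3(a+\kappa)}{8k}.
\end{equation}
As $k\ge5$, we get $\delta P<a/8$, and then $w>a/2$ by~(\ref{eq:w}).

By the minimax theorem~\cite{neumann}, every finite two-player zero-sum game has a saddle point in mixed strategies. Fix a saddle point $(\xx,\yy)$ of $\Gamma$, and write $\theta=\theta(\xx)$ and $W=W(\xx)$.

Let $q_i$ be the probability that $\yy$ attacks $\hat v_i$, and let $\yy_i$ be the distribution of its route there, given that it does (arbitrary if $q_i=0$). Payoffs in $\Gamma$ are sums over neighborhoods, so they depend on $\yy$ only through the $q_i$ and $\yy_i$. We may therefore assume that $\yy$ first draws its neighborhoods and then draws their routes independently from the $\yy_i$.

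Let $\alpha_i$ be the expected reward of $\yy_i$ when unopposed, and let $\beta_i$ be its least expected reward against a guard. Then $\beta_i\le\alpha_i\le a$. The one-against-one SSE defense holds every route to $u^{i,a}_{1,1}$, so $\beta_i<a/8$ by Condition~4. Against $\yy$, the best guard of $\hat v_i$ saves
\[
m_i=q_i(\alpha_i-\beta_i).
\]
Let $m$ be the $D$th largest of the $m_i$. At a saddle point, each player uses only best responses. So $\yy$ always picks $A$ neighborhoods with largest $g_i$, and $\xx$ always picks $D$ with largest $m_i$, each with best routes or guards. Hence
\begin{align}
q_i>0&\Rightarrow g_i\ge\theta, & q_i<1&\Rightarrow g_i\le\theta,\label{eq:att}\\
\lambda_i>0&\Rightarrow m_i\ge m, & \lambda_i<1&\Rightarrow m_i\le m,\label{eq:def}
\end{align}
and
\begin{equation}\label{eq:g}
q_i>0\ \Rightarrow\ g_i=(1-\lambda_i)\alpha_i+\lambda_i\beta_i\le\alpha_i .
\end{equation}

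\begin{Lemma}\label{lem:threshold}
$\theta\ge\frac34w>\frac38a$.
\end{Lemma}

\begin{proof}
By~(\ref{eq:att}), it suffices to find a neighborhood that is guarded with probability below $1/4$ and attacked with probability below $1$. Since $k>4\max\{A,D\}$, there are $i$ and $j$ with $q_i<1/4$ and $\lambda_j<1/4$. If neither is as required, then $\lambda_i>0$ and $q_j=1$. Now~(\ref{eq:def}) gives $m_j\le m\le m_i<a/4$. But~(\ref{eq:g}) gives $m_j\ge g_j-\beta_j>\frac34w-\frac18a>a/4$, a contradiction.
\end{proof}

The threshold shows that $\yy$ keeps its value against an unrestricted defender.

\begin{Lemma}\label{lem:lower}
Against every defense in the full game, $\yy$ earns at least $W$. Consequently, for every $\eta\ge0$,
\begin{equation}\label{eq:opt}
\OPT_\eta\le-W+\eta+\mu AP .
\end{equation}
\end{Lemma}

\begin{proof}
If $q_i>0$, then $\alpha_i\ge g_i\ge\theta>2\beta_i$, and so $\lambda_i<1$ by~(\ref{eq:g}). If $q_i=0$, then $m_i=0$. Thus $m_i\le m$ for all $i$, by~(\ref{eq:def}). The $D$ largest $m_i$ therefore all equal $m$, and
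\[
W=\sum_iq_i\alpha_i-Dm .
\]
Fix a pure defense, and let $N_i$ of its drones start in $\hat v_i$. We claim that $\yy$ earns at least $q_i\alpha_i-N_im_i$ in $\hat v_i$. By Lemma~\ref{lem:local}, only these $N_i$ drones can prevent a strike of $\yy$ there, and only if they have not left $\hat v_i$.
\begin{itemize}
\item If $N_i=0$, the reward is $q_i\alpha_i$.
\item If $N_i=1$, condition on a set of attacked neighborhoods containing $\hat v_i$, and on the routes outside $\hat v_i$. The route inside still has distribution $\yy_i$. Until its last strike, the moves of the one defense drone depend only on what has been seen of this route, as everything else is fixed. Halting the drone before it leaves $\hat v_i$ turns it into a guard that prevents at least the same strikes. So the reward is at least $q_i\beta_i=q_i\alpha_i-m_i$.
\item If $N_i\ge2$, then $q_i\alpha_i-N_im_i\le q_i(2\beta_i-\alpha_i)\le0$, and there is nothing to prove.
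\end{itemize}
Summing over $i$, with $m_i\le m$ and $\sum_iN_i\le D$, proves the first assertion. Hence an $\eta$-best response to any mixed defense earns at least $W-\eta$, and~(\ref{eq:opt}) follows from~(\ref{eq:mu}).
\end{proof}

\subsection{The Corrected Guarantee}

\begin{Theorem}\label{thm:main}
In the game of Section~\ref{sec:model}, let $\hat V$ be a covering $\delta$-coarsening and let $\epsilon=2AP\max\{\delta,\mu\}$. There is a profile $(\xx,s)$ respecting $\hat V$ in which $s$ is an $\epsilon$-best response to $\xx$ and
\[
u^d(\xx,s)\ge\OPT_\eta-\eta-2\mu AP\qquad\text{for all }\eta\ge0 .
\]
In particular, $(\xx,s)$ is a weak $\epsilon$-SSE. If the game is zero-sum, then $\hat V$ is $2\delta AP$-tight.
\end{Theorem}

\begin{proof}
By Lemma~\ref{lem:local}, no route earns more than $\max\{a,\delta P\}$. So if $a\le2\kappa$, no attack earns more than $\epsilon$. Hovering in distinct neighborhoods without striking is then an $\epsilon$-best response to any defense of $\Gamma$. It gives the defender utility $0$, the largest possible.

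Otherwise, take the saddle point $(\xx,\yy)$. Routes belonging to $\hat v_i$ lie in $\hat v_i$, so together they strike nodes worth at most $u^{i,a}_{A,0}$. Condition~3, inequality~(\ref{eq:small}) and $k>4A$ give
\[
u^{i,a}_{A,0}<a+\delta AP<\tfrac{35}{32}a+\tfrac{3}{32}\kappa .
\]
Lemma~\ref{lem:threshold} and~(\ref{eq:w}) give $2\theta>\frac98a-\frac{21}{8}\kappa$. Hence $u^{i,a}_{A,0}<2(\theta+2\kappa)$, and Lemma~\ref{lem:upper} shows that no attack earns more than $W+\epsilon$ against $\xx$.

Let $s$ be a best response to $\xx$ in $\Gamma$. It earns $W$, so it is an $\epsilon$-best response in the full game, and $u^d(\xx,s)\ge-W-\mu AP$ by~(\ref{eq:mu}). Comparing with~(\ref{eq:opt}) gives the stated inequality. The last two assertions are its cases $\eta=0$ and $\eta=\epsilon$.
\end{proof}

The error is $2\delta AP$ whenever $\mu\le\delta$. By Proposition~\ref{prop:att}, the attacker's error cannot in general be lowered to $AP\max\{\delta,\mu\}/400$.

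\paragraph{The algorithm}
We make the last two steps of S2D2 precise as follows. Small rewards are neglected: the attacker's routes are lean, and guards are deployed as in Section~\ref{sec:restricted}. For each neighborhood and each probability $\lambda$ that it is guarded, the oracle returns a mixed guard, a lean route, and an estimate of each player's utility. As in~\cite[Lemma~3]{source}, we measure error in the utilities of the meta-game, which are sums over $A$ neighborhoods. Accordingly, the oracle has \emph{error $\epsilon'$} if:
\begin{itemize}
\item The attacker's estimate is within $\epsilon'/A$ of the reward of the returned route, and of the best reward of a lean route against the returned guard.
\item The defender's estimate is within $\epsilon'/A$ of its utility at the returned profile, and of its SSE utility in this sub-game.
\end{itemize}
The meta-game is solved exactly. It chooses a distribution over sets of $D$ neighborhoods to guard, together with $A$ neighborhoods of largest attacker estimate, so as to maximize the sum of the defender's estimates over the latter.

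\begin{Theorem}\label{thm:alg}
Let $\hat V$ be a covering and strict $\delta$-coarsening, and let $\epsilon=2AP\max\{\delta,\mu\}$. With oracle error $\epsilon'$, the defense $\tilde\xx$ output by this version of S2D2 forms a weak $(\epsilon+2\epsilon')$-SSE with some attack that respects $\hat V$. If $\mu=\epsilon'=0$, this profile is a $2\delta AP$-SSE.
\end{Theorem}

\begin{proof}
If $a\le2\kappa$, use an attack with no strikes, as before. Otherwise use the attack $\tilde s$ chosen by the meta-game.

Against $\tilde\xx$, at least $k-A+1>3D$ neighborhoods offer a lean reward of at most $\theta(\tilde\xx)$. One of them is guarded with probability below $1/3$, so $\theta(\tilde\xx)\ge\frac23w$. By strictness, the valuable nodes of any neighborhood are worth at most $\frac43(w+\delta P)$ in total. So $n\ge2$ routes belonging to it strike nodes worth at most
\[
2\theta(\tilde\xx)+\tfrac43\delta P+n\delta P\le n(\theta(\tilde\xx)+2\kappa).
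\]
By Lemma~\ref{lem:upper}, no attack earns more than $W(\tilde\xx)+\epsilon$. The accuracy of the attacker's estimates gives $u^a(\tilde\xx,\tilde s)\ge W(\tilde\xx)-2\epsilon'$. Hence $\tilde s$ is an $(\epsilon+2\epsilon')$-best response.

The meta-game could have chosen the allocation of the saddle-point defense $\xx$. The guards of $\xx$ hold every lean route of $\hat v_i$ to $g_i$, so at probability $\lambda_i$ the defender's SSE utility there is at least $-g_i-\mu P$. Any $A$ of these $g_i$ sum to at most $W$. The optimum of the meta-game is therefore at least $-W-\mu AP-\epsilon'$, and $u^d(\tilde\xx,\tilde s)\ge-W-\mu AP-2\epsilon'$. Both assertions now follow from~(\ref{eq:opt}).
\end{proof}

\section{Discussion}\label{sec:discussion}

\paragraph{Covering}
The definition of a $\delta$-coarsening does not bound rewards outside the neighborhoods, and some bound is necessary. An isolated node with a huge reward and a matching penalty can be added outside all neighborhoods without affecting Conditions~1--4 or $\mu$. Every attack that respects the coarsening is then far from a best response. Algorithm~2 of~\cite{source} discards poor neighborhoods, so covering must be checked separately for its output.

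\paragraph{Memory}
In~\cite{source}, a defense is written as a function of the current state, and a footnote asserts that the history is of no use. We do not rely on that assertion. Instead we allow all defenses to use the history, both those we construct and those we compare against, and the reduction to a guard in Lemma~\ref{lem:lower} depends on this. The counterexamples hold under either convention: the defenses they construct are mixtures of state-based rules, and their impossibility bounds allow memory.

\paragraph{General-sum games}
For $\mu>0$, Theorem~\ref{thm:main} places the defender within $\epsilon+2\mu AP$ of $\OPT_\epsilon$, whereas an $\epsilon$-SSE requires a distance of at most $\epsilon$. We leave open whether every covering $\delta$-coarsening is $\epsilon$-tight for some $\epsilon=O(AP\max\{\delta,\mu\})$. Our examples concern the worst case, and do not bear on the experiments of~\cite{source}.

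\section{Conclusions}\label{sec:conclusions}

A $\delta$-coarsening need not be $2\delta AP$-tight, since either player may need two drones in one neighborhood. For covering coarsenings and a defender with memory, a single saddle point gives (i)~the original conclusion in zero-sum games, and (ii)~a weak approximate SSE with error $2AP\max\{\delta,\mu\}$ in general-sum games. If the coarsening is also strict, the same lemmas give the corresponding guarantee for the version of S2D2 described above.

\begin{thebibliography}{9}

\bibitem{source}
D.~Mutzari, T.~Deb, C.~Molinaro, A.~Pugliese, V.~S.~Subrahmanian, S.~Kraus, Defending a city from multi-drone attacks: A sequential Stackelberg security games approach, arXiv:2508.11380 (2025).

\bibitem{nguyen}
T.~H.~Nguyen, A.~Yadav, B.~Bo\v{s}ansk\'y, Y.~Liang, Tackling sequential attacks in security games, in: Decision and Game Theory for Security (GameSec), 2019.

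\bibitem{tomasek}
P.~Tom\'a\v{s}ek, B.~Bo\v{s}ansk\'y, T.~H.~Nguyen, Using one-sided partially observable stochastic games for solving zero-sum security games with sequential attacks, in: Decision and Game Theory for Security (GameSec), 2020.

\bibitem{korzhyk}
D.~Korzhyk, V.~Conitzer, R.~Parr, Security games with multiple attacker resources, in: Proceedings of IJCAI, 2011.

\bibitem{emadi}
H.~Emadi, S.~Bhattacharya, On the characterization of saddle point equilibrium for security games with additive utility, arXiv:2007.14478 (2020).

\bibitem{afiouni}
S.~Afiouni, J.~\v{C}ern\'y, C.~K.~Ling, C.~Kroer, Colonel Blotto with battlefield games, arXiv:2511.06518 (2025).

\bibitem{huang}
T.~Huang, W.~Shen, D.~Zeng, T.~Gu, R.~Singh, F.~Fang, Green security game with community engagement, arXiv:2002.09126 (2020).

\bibitem{neumann}
J.~von Neumann, Zur Theorie der Gesellschaftsspiele, Mathematische Annalen 100 (1928) 295--320.

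\end{thebibliography}

\end{document}
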